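# Entanglement and Local Minima: the Landscape of Wasserstein Domain Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain matching adapts a classifier by aligning its output distribution on unlabeled target data with that on the source. The alignment can entangle the classes, and because the objective is nonconvex, guarantees for its global minimizers do not say where an optimizer will stop. We analyze the local minima of the population objective, with a gradient penalty of any positive weight. If the target classes are balanced, separated and strictly log-concave, every local minimum is constant on each class. This holds for any number of classes, over all bounded Lipschitz models. For Gaussian classes on independent subspaces it also holds in the weight space of any network with a fully connected first layer. Every local minimum is then a local minimum of fully supervised training, up to a relabeling of the classes. For slightly overlapping classes, we bound the error of every local minimum by a multiple of the Bayes error, again up to relabeling and with no dependence on the dimension. Class balance cannot be dropped.

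## 1 Introduction

A classifier trained on one distribution often fails on another. Unsupervised domain adaptation (UDA) tries to repair it using only unlabeled inputs from the new distribution. A widely used approach, domain matching, adds a term to the source risk that makes the two domains look alike after they pass through the model.

Koç et al. (2025) identified what this approach misses. For a metric loss, their bound on the target risk is

$$\epsilon_q(f)\le \epsilon_p(f)+W_1(f\sharp p_{\rm x},f\sharp q_{\rm x})+\mathcal E_{\rm y}(f).\tag{1}$$

The first two terms form the *Wasserstein regularized risk* (WRR), which can be minimized. The third, the *entanglement*, measures how much the transport plan pairs points of different classes, and it cannot be computed without target labels. In their experiments its final value varies widely with the model and the optimizer. They leave the optimization landscape open.

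The basic landscape question is whether an optimizer can become trapped while the plan divides a target class among several labels. There are reasons to expect that it can. Matching outputs to labels resembles clustering, and both $k$-means and the Gaussian mixture likelihood have bad local optima on balanced, well-separated data.

In this paper we show that domain matching has no such traps when the classes are balanced and log-concave and the input gradient is penalized.

- For separated classes, the penalized WRR has exactly $K!$ local minima, one for each way of naming the $K$ target classes (Corollary 3.2).
- For networks of any width and depth on Gaussian subspace data, every local minimum in weight space is a local minimum of the oracle objective that uses relabeled target labels (Corollary 3.1).
- For overlapping classes with small Bayes error, every local minimum is accurate up to relabeling (Theorem 4.1). A weak source classifier suffices to choose the relabeling (Corollary 4.1).

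The mechanism is a count. Each log-concave class on which the model is not constant contributes a direction of negative curvature. The marginal constraint of optimal transport may forbid these directions. By balance, however, $n$ such classes face at most $n-1$ effective constraints, so one direction survives.

All results concern population objectives. We do not prove sample complexity bounds or convergence rates.

## 2 Related Work

Domain matching (Ganin et al., 2016; Courty et al., 2017) is motivated by bounds that contain a term requiring target labels (Ben-David et al., 2010). Alignment alone does not control that term (Zhao et al., 2019; Johansson et al., 2019). Positive results for nonlinear models concern global solutions. Examples are the expansion-based guarantees of Wei et al. (2021) and Cai et al. (2021), and the identifiability results of Shrestha et al. (2026) and Syrota et al. (2026).

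The closest optimization guarantees we know are for linear models and two classes. Chen et al. (2020) and Frei et al. (2022) treat self-training, and Wang et al. (2020) treat a quartic surrogate for matching a projection to a two-point law. With three or more clusters, bad local optima exist for the mixture likelihood (Jin et al., 2016) and for $k$-means (Qian et al., 2022). Constraints on class proportions are known to help in practice (Jacobs et al., 2018; Asano et al., 2020), and Mena et al. (2020) study their effect on EM.

Our method builds on the theory of phase transitions. Casten and Holland (1978) and Matano (1979) used translations to show that stable states on convex domains are constant, and Jimbo and Morita (1994) treated systems. Playing such directions against volume constraints is an idea of Gurtin and Matano (1988) and Sternberg and Zumbrun (1998). It is also central to the Gaussian multi-bubble theorem of Milman and Neeman (2022). We adapt it to the nonsmooth transport cost, add an integrality count over classes, realize the variations in weight space, and make the argument stable under overlap.

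**Notation.** The source and target laws $p,q$ live on $\mathbb R^d\times[K]$. In integrals over inputs we write $q$ for $q_{\rm x}$. The source label law $\pi=p_{\rm y}$ has positive entries. Models are maps $f:\mathbb R^d\to\mathbb R^K$, label $k$ is encoded as the basis vector $e_k$, and $\triangle$ is the simplex. Euclidean and Frobenius norms are written $|\cdot|$. Gradients are taken along the support of the data.

## 3 Local Minima in Domain Matching

**Optimal Transport.** Fix $\alpha\ge1$ and costs $c_k(u)=|u-z_k|^\alpha$, with anchors $z_k=e_k$ unless stated otherwise. A *plan* is a measurable $s:\mathbb R^d\to\triangle$ with $\int s\,dq=\pi$. By semi-discrete duality (Peyré and Cuturi, 2019),

$$W(f)\doteq\min_s\int\langle s,c(f)\rangle\,dq=\max_{\psi\in\mathbb R^K}\Big\{\langle\psi,\pi\rangle+\int\min_k\big(c_k(f)-\psi_k\big)\,dq\Big\}.\tag{2}$$

Both extrema are attained. For any optimal pair $(s,\psi)$, the vector $s(x)$ is almost everywhere supported on the labels attaining the inner minimum. With the default anchors, $W(f)=W_\alpha^\alpha(p_{\rm y},f\sharp q_{\rm x})$.

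**Definition 3.1.** For $\tau>0$, the *penalized matching objective* is

$$\mathcal J(f)\doteq\epsilon_p(f)+W(f)+\tau\mathcal D(f),\qquad \mathcal D(f)\doteq\int|\nabla f|^2dq.\tag{3}$$

The penalty is the usual manifold regularizer (Belkin et al., 2006), and related smoothness penalties are used in UDA (Shu et al., 2018). The objective matches target outputs to source labels, as in the label term of Courty et al. (2017). Corollary 3.2 treats the WRR itself, which matches them to source outputs.

### 3.1 Data and Model Assumptions

**Assumption 3.1 (Separated Log-Concave Components).** The target marginal is $\sum_{j=1}^Nm_jq_j$ with $m_j>0$, and:

- $q_j$ has a smooth density $e^{-U_j}$ with $\nabla^2U_j\succ0$ on a convex set $\mathcal X_j$ that is open in its affine hull;
- the sets $\mathcal X_j$ and the source support are at positive distance from one another;
- there are $\eta_n\in C_c^\infty(\mathcal X_j)$ with $\eta_n\to1$ pointwise and $\int|\nabla\eta_n|^2dq_j\to0$.

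The last condition holds if $\mathcal X_j$ is an affine subspace. It also holds if $\mathcal X_j$ is bounded and the density vanishes faster than linearly at its boundary.

**Assumption 3.2 (Models).** One of the following holds.

- **(F)** The models are all bounded Lipschitz functions. Local minima refer to the distance $\big(\int|f-g|^2d(p_{\rm x}+q_{\rm x})+\mathcal D(f-g)\big)^{1/2}$.
- **(N)** The models are networks $f(x)=F_w(Ax+b)$, with $A,b$ unconstrained and each $F_w$ Lipschitz. Local minima refer to the weights $(A,b,w)$. Each $q_j$ is Gaussian on an affine subspace $\mathcal X_j$. The linear spans of the sets $\mathcal X_j\times\{1\}$ and of $\operatorname{supp}(p_{\rm x})\times\{1\}$ form a direct sum.

Case (N) puts no other condition on the architecture. The subspaces may be arbitrarily close in angle, so a target class can be a slight rotation of a source class.

### 3.2 Two Variation Formulas

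We perturb a model by moving its inputs. Given a density $e^{-U}$ and a cutoff $\eta$, let

$$\Phi_{t,v}(x)\doteq x+\eta(x)\,v+t\big(\nabla\eta^2-\eta^2\nabla U\big)(x).\tag{4}$$

When $\eta\equiv1$ and $v\sim\mathcal N(0,2tI)$, this is a Langevin step. The first lemma says that such a step preserves the output law on average, while convexity of $U$ lowers the penalty.

**Lemma 3.1.** *Let $\nu=e^{-U}$ be a smooth density with finite moments on an open convex set $\Omega$. Let $\eta\in C_c^\infty(\Omega)$, or let $\nu$ be Gaussian and $\eta\equiv1$. For measurable $F$ of polynomial growth and Lipschitz $f$, the integrals below are smooth in $(t,v)$ near $0$. At $(t,v)=0$,*

$$(\partial_t+\Delta_v)\int F\circ\Phi_{t,v}\,d\nu=0,\tag{5}$$

$$(\partial_t+\Delta_v)\int|\nabla(f\circ\Phi_{t,v})|^2d\nu=2\int\Big(|\nabla\eta|^2|\nabla f|^2-\eta^2\sum_k\nabla f_k^\top\nabla^2U\,\nabla f_k\Big)d\nu.\tag{6}$$

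*Proof Sketch.* A change of variables moves all derivatives onto $\nu$ and $\eta$. Both identities then follow by integration by parts. ∎

The second lemma accounts for the marginal constraint. Fix a Lipschitz $f$ and an optimal pair $(s,\psi)$ in (2). For $\theta\in\mathbb R^K$, define

$$\begin{aligned}V&\doteq\min_k(c_k-\psi_k),& u_k&\doteq c_k(f)-\psi_k-V(f),\\ \mathcal L(g)&\doteq\int V(g)\,dq+\tau\mathcal D(g),& R_\theta&\doteq\max_k(\theta_k-u_k)-\langle\theta,s\rangle.\end{aligned}\tag{7}$$

The slack $u_k\ge0$ vanishes where $s_k>0$, so $R_\theta\ge0$ almost everywhere. We say that a set *uses* label $k$ if $s_k$ has positive integral over it.

**Lemma 3.2.** *Let $\Phi$ consist of maps (4) with small parameters acting on disjoint sets, and let it fix the source. Put $\delta=\int s\circ\Phi\,dq-\pi$, and let $\psi+\theta$ be an optimal potential for $f\circ\Phi$. Then*

$$\mathcal J(f\circ\Phi)-\mathcal J(f)=\mathcal L(f\circ\Phi)-\mathcal L(f)-\langle\theta,\delta\rangle-\int R_\theta\circ\Phi\,dq.\tag{8}$$

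*Moreover, let $g\to f$ in $L^\alpha(q)$, with $\psi+\theta$ optimal for $g$. If a convex set on which $q$ has a positive density uses labels $k$ and $l$, then $\theta_k-\theta_l\to0$.*

*Proof Sketch.* The formula rearranges (2). Connectedness makes $\psi_k-\psi_l$ the same for all optimal potentials. ∎

### 3.3 Instability of Entanglement

Call a component *active* if $f$ is not constant on it.

**Theorem 3.1.** *Suppose Assumptions 3.1 and 3.2 hold. Let $f$ be a local minimum of $\mathcal J$, for any $\tau>0$ and any anchors.*

1. *Under any optimal plan, any $n\ge1$ active components together use at least $n+1$ labels. In particular, at most $K-1$ components are active.*
2. *If $m_j=1/N$ for all $j$ and every $N\pi_k$ is an integer, then no component is active.*

*Proof Sketch.* By Lemma 3.1 and stationarity in $t$, the Hessian of $\mathcal L$ in $v$ has negative trace on each active component. This gives $n$ independent directions of negative curvature. Preserving the masses of $n$ labels takes only $n-1$ linear conditions, so a nonzero combination satisfies them all. In the second part, integrality provides the same count. ∎

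The proof shows more. If either conclusion fails at $f$, there is a smooth curve $\rho\mapsto\Phi_\rho$ through the identity along which $\mathcal J$ falls by at least $c\rho^2$, for small $\rho>0$. Such a point is therefore not a flat saddle either.

### 3.4 Comparison with the Oracle

For a permutation $\varsigma$ of $[K]$, the oracle with access to target labels minimizes

$$\mathcal J^\varsigma(f)\doteq\epsilon_p(f)+\mathbb E_q\,c_{\varsigma(y)}(f(x))+\tau\mathcal D(f).$$

In the next two corollaries, the components are the target class-conditionals and $p_{\rm y}=q_{\rm y}$ is uniform.

**Corollary 3.1.** *Under Assumptions 3.1 and 3.2, every local minimum of $\mathcal J$ is a local minimum of some $\mathcal J^\varsigma$, with the same value.*

A network may have bad local minima under supervised training. The corollary says that replacing target labels by optimal transport adds none, apart from relabelings.

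**Corollary 3.2.** *Suppose Assumption 3.1 and (F) hold. Let the source classes have positive densities on convex sets at positive distance from one another, and include the source gradient in the distance of (F). For the Euclidean loss, the local minima of*

$$\epsilon_p(f)+W_1(f\sharp p_{\rm x},f\sharp q_{\rm x})+\tau\int|\nabla f|^2d(p_{\rm x}+q_{\rm x})$$

*are exactly the models equal to $e_y$ on the source and to $e_{\varsigma(y)}$ on the target, for a permutation $\varsigma$.*

At such a minimum, the entanglement in (1) is $\sqrt2$ times the fraction of classes moved by $\varsigma$. The marginal constraint is essential here. Without it, $W(f)$ becomes the self-training loss $\int\min_kc_k(f)\,dq$, and all $K^K$ assignments of labels to classes are minima, including the constant ones.

## 4 Analysis of Overlapping Classes

When classes overlap, every useful model varies on every class, and the exact count no longer applies. This section proves a stable version of it.

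### 4.1 Assumptions

**Assumption 4.1 (Overlapping Log-Concave Classes).** The target class-conditionals are smooth densities $q_j=e^{-U_j}$ on $\mathbb R^d$. For some $B\ge2$ and all $i,j$,

$$I\preceq\nabla^2U_j\preceq BI,\qquad|\nabla U_i-\nabla U_j|\le B.$$

After rescaling, this covers translates of any smooth, strongly log-concave law whose potential has a bounded Hessian. Let $\epsilon^\star$ be the target Bayes error, and measure imbalance and label shift together by

$$\iota\doteq\|p_{\rm y}-\mathbf 1/K\|_1+\|q_{\rm y}-\mathbf 1/K\|_1.$$

We take $\alpha=2$ and study $\mathcal J=W+\tau\mathcal D$ on the Sobolev space $H^1(q)$. This is the target part of (3) when the source lies away from the affine subspace that carries the target. It is the whole objective when a separate target model is trained, as in Tzeng et al. (2017).

### 4.2 Effect of Overlap and Label Shift

**Theorem 4.1.** *There are constants $C_0,C$, depending only on $K$ and $\tau$, with the following property. Suppose Assumption 4.1 holds and*

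$$\epsilon^\star+\iota\le B^{-C_0}.\tag{9}$$

*Then for every local minimum $f$ of $\mathcal J$ in $H^1(q)$ there is a permutation $\varsigma$ with*

$$\mathbb E_q|f(x)-e_{\varsigma(y)}|^2\le C\,(B^2\epsilon^\star+\iota).\tag{10}$$

*Proof Sketch.* We find a scale at which every class energy and every confusion probability is either large or negligible. Classes of large energy supply negative directions. An isoperimetric inequality shows that the mass exchanges missing from the exact count are cheap. The count then forces the plan close to a permutation, and hypercontractivity improves this to (10). ∎

**Example.** Take balanced classes $\mathcal N(\mu_j,I)$ with $\Delta\le|\mu_i-\mu_j|\le B$. Then $\epsilon^\star\le Ke^{-\Delta^2/8}$, so (9) holds once $\Delta^2\ge C'(K,\tau)\log B$. Every local minimum has error $O(B^2e^{-\Delta^2/8})$ up to relabeling, in any dimension. In contrast, the likelihood of balanced, well-separated spherical mixtures can have bad local maxima as soon as $K\ge3$ (Jin et al., 2016).

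### 4.3 Choosing the Relabeling

The landscape does not determine $\varsigma$, but a source-trained classifier can.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\varepsilon$ be twice the right side of (10), and let $\hat y=\arg\max_kf_k$. Suppose a classifier $h$ satisfies*

$$q(h(x)=y)>q(h(x)=\varrho(y))+2\varepsilon\quad\text{for every permutation }\varrho\ne\mathrm{id}.$$

*Choose $\hat\varrho$ to maximize $q(\hat\varrho(\hat y)=h)$, which needs no target labels. Then $\hat\varrho(\hat y)$ has target error at most $\varepsilon$.*

*Proof.* If $\hat y\neq\varsigma(y)$ then $|f-e_{\varsigma(y)}|^2\ge1/2$, so this event has probability at most $\varepsilon$. Hence $q(\varrho(\hat y)=h)$ is within $\varepsilon$ of $q(\varrho\varsigma(y)=h)$ for every $\varrho$. This forces $\hat\varrho=\varsigma^{-1}$. ∎

For two classes, it is enough that $h$ has target accuracy above $1/2+\varepsilon$.

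### 4.4 Effect of Class Imbalance

**Lemma 4.1.** *Let $p_{\rm y}=q_{\rm y}=\pi$ be any non-uniform law. Let all source and target classes be distinct point masses, and take (F) with $\alpha=2$. Then $\mathcal J$ has a non-global local minimum whose plan splits a class.*

*Proof.* Say $\kappa=\pi_1/\pi_2<1$. Fit the source exactly. Give target class 1 the output $e_2$, class 2 the output $\kappa e_1+(1-\kappa)e_2$, and each class $j\ge3$ the output $e_j$. Then $s=f$ is a plan.

Optimal plans maximize $\int\langle f+\phi,s\rangle dq$ for any fixed vector $\phi$. With $\phi=(-\kappa,\kappa-1,-\frac12,\dots,-\frac12)$, the largest coordinates of $f+\phi$ are exactly the support of $s$. The marginal constraint then makes $s$ the unique optimal plan.

A unique solution of a linear program stays optimal under small changes of cost. So $W(g)=W(f)+\int|g-f|^2dq$ for $g$ near $f$. Finally, $\mathcal J(f)>0$, while the correct labeling has value $0$. ∎

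## 5 Conclusion

For balanced log-concave classes and a gradient penalty, splitting a target class among labels is unstable under Wasserstein domain matching. What remains of the entanglement at a local minimum is a renaming of whole classes, plus a term controlled by the overlap. Imbalance creates bad minima even without label shift.

Several questions remain open. Our weight-space result needs Gaussian classes on independent subspaces, and our result for overlapping classes is in function space. Our constant $C_0$ grows exponentially in $K^2$. We have also not treated a source loss that acts on the target's own support, or determined which relabeling gradient descent selects.

# Appendix

## A Semigroup Properties

Let $\nu=e^{-U}$ be a smooth probability density on $\mathbb R^d$, and let $P_t$ be the Markov semigroup generated by $\Delta-\nabla U\cdot\nabla$. We use three standard facts (Bakry et al., 2014, Chapters 4 and 5). The second follows from the first by duality, as in Ledoux (1994).

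- **(A1)** If $\nabla^2U\succeq-MI$ with $M\ge0$, then $\|\nabla P_tF\|_\infty^2\le\big(M+\frac1{2t}\big)\|F\|_\infty^2$.
- **(A2)** If $\nabla^2U\succeq0$, then $\|F-P_tF\|_{L^1(\nu)}\le\sqrt{2t}\int|\nabla F|\,d\nu$.
- **(A3)** If $\nabla^2U\succeq I$, then $\operatorname{Var}F\le\int|\nabla F|^2d\nu$, $\operatorname{Cov}(F,P_tF)\le e^{-t}\operatorname{Var}F$, and $\|P_{t/2}F\|_2\le\|F\|_{1+e^{-t}}$.

## B Proofs

### B.1 Proof of Lemma 3.1

Write $Y=\nabla\eta^2-\eta^2\nabla U$ and $M=\sum_k\nabla f_k\nabla f_k^\top$. For small $(t,v)$, the map $\Phi$ is a diffeomorphism of $\Omega$, and

$$|\nabla(f\circ\Phi)|^2=\operatorname{tr}\big(D\Phi^\top M(\Phi)D\Phi\big).$$

Substituting $x'=\Phi(x)$ turns both integrals into integrals of $F$ or $M$ against kernels that are smooth in $(t,v)$. The derivatives of these kernels have compact support or Gaussian tails. This proves smoothness. By approximation, it also reduces (5) and (6) to arbitrary smooth, compactly supported $F$ and symmetric $M$.

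At the origin,

$$(\partial_t+\Delta_v)F(\Phi)=\eta^2\Delta F+Y\cdot\nabla F=e^U\operatorname{div}(e^{-U}\eta^2\nabla F),$$

which integrates to zero against $\nu$. This is (5).

Next, $D\Phi=I+v\nabla\eta^\top+t\,DY$. Up to $O(t^2+|t||v|)$, the integrand in (6) is

$$\operatorname{tr}M(\Phi)+2\nabla\eta^\top M(\Phi)v+|\nabla\eta|^2v^\top M(\Phi)v+2t\,\langle DY,M\rangle.$$

The first term contributes nothing, by (5). Applying $\partial_t+\Delta_v$ to the others gives

$$2\nabla\eta^2\cdot\operatorname{div}M+2|\nabla\eta|^2\operatorname{tr}M+2\langle DY,M\rangle.$$

Put $H=\nabla^2\eta^2-\nabla U(\nabla\eta^2)^\top$. Integration by parts gives $\int\nabla\eta^2\cdot\operatorname{div}M\,d\nu=-\int\langle H,M\rangle d\nu$, while $DY=H-\eta^2\nabla^2U$. The terms in $H$ cancel, leaving (6). ∎

### B.2 Proof of Lemma 3.2

By (7),

$$\min_k\big(c_k(f)-\psi_k-\theta_k\big)=V(f)-\langle\theta,s\rangle-R_\theta.\tag{11}$$

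Compose with $\Phi$, integrate, and add $\langle\psi+\theta,\pi\rangle$. This gives

$$W(f\circ\Phi)=\langle\psi,\pi\rangle+\int V(f\circ\Phi)\,dq-\langle\theta,\delta\rangle-\int R_\theta\circ\Phi\,dq.$$

Subtracting $W(f)=\langle\psi,\pi\rangle+\int V(f)dq$ and adding the penalties proves (8).

Normalize an optimal potential $\psi'$ for $g$ by $\max_k\psi'_k=0$. Then

$$0\le W(g)\le\langle\psi',\pi\rangle+\max_k\int c_k(g)\,dq,$$

so $\psi'$ stays bounded as $g\to f$. The dual objectives converge uniformly, so every limit point $\psi''$ is optimal for $f$.

The continuous function $V(f)-\min_k(c_k(f)-\psi''_k)$ equals $\psi''_k-\psi_k$ almost everywhere on $\{s_k>0\}$. It therefore takes finitely many values on the convex set in the statement, and is constant there. Hence $\psi''_k-\psi_k=\psi''_l-\psi_l$. ∎

### B.3 Proof of Theorem 3.1

Fix an optimal pair $(s,\psi)$ and a set $\mathcal C$ of $n\ge1$ active components.

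**Admissible variations.** For $j\in\mathcal C$, apply Lemma 3.1 to $q_j$. In case (N), take $\eta\equiv1$. In case (F), take a cutoff far along the sequence in Assumption 3.1. Since $f$ is Lipschitz and not constant on $\mathcal X_j$, the right side of (6) is negative; in case (F) this uses Fatou's lemma.

Let $\Phi$ act on each $\mathcal X_j$, $j\in\mathcal C$, with parameters $(t_j,v_j)$. Let it fix the other components and the source.

In case (F), $f\circ\Phi$ is bounded and Lipschitz on the union of the supports, so it extends to a model. It tends to $f$ in the stated distance as the parameters tend to zero.

In case (N), the displacement $\Phi(x)-x$ is affine on each $\mathcal X_j$. By the direct sum condition, it extends to one affine map of $\mathbb R^d$ that vanishes on the source and depends linearly on the parameters. Thus $f\circ\Phi$ is obtained by a small change of $(A,b)$.

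**Negative directions.** We can write

$$\mathcal L(f\circ\Phi)-\mathcal L(f)=\sum_{j\in\mathcal C}L_j(t_j,v_j),\qquad\delta=\sum_{j\in\mathcal C}\delta_j(t_j,v_j).$$

By Lemma 3.1, these functions are smooth and $(\partial_t+\Delta_v)L_j(0)<0$.

Let $Z$ be the span of the vectors $e_k-e_l$, over labels $k,l$ used by a common component. Each $\delta_j$ takes values in $Z$. By Lemma 3.2, the projection of $\theta$ onto $Z$ tends to zero, so $\langle\theta,\delta\rangle=o(|\delta|)$.

Since $R_\theta\geq0$, formula (8) and local minimality give $\nabla L_j(0)=0$. Therefore $\Delta_vL_j(0)<0$, and we can choose $v_j$ with $\lambda_j\doteq\partial_{v_j}^2L_j(0)<0$. Put $d_j=\partial_{v_j}\delta_j(0)$.

**Combining them.** Let $Z_0\subseteq Z$ be the span of the $e_k-e_l$ over labels used by a common inactive component. We claim that

$$\sum_{j\in\mathcal C}x_jd_j\notin Z_0\quad\text{for every }x\in\mathbb R^{\mathcal C}\setminus\{0\}.\tag{12}$$

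Suppose otherwise, and use the parameters $(0,\rho x_jv_j)$ with $\rho\downarrow0$. Let $\Theta$ be the largest $|\theta_k-\theta_l|$ over the pairs defining $Z_0$, or zero if there are none. Then $|\langle\theta,\delta\rangle|\le C\rho\Theta+o(\rho^2)$.

On an inactive component $i$, the slack $u_k$ vanishes identically for each label used. Writing $a_{ik}=\int s_k\,dq_i$, we get

$$\int R_\theta\,dq_i\ge\max_{k:\,a_{ik}>0}\theta_k-\sum_ka_{ik}\theta_k.$$

Hence $\int R_\theta\circ\Phi\,dq\ge c\Theta$ for some $c>0$ independent of $\rho$. For small $\rho$, formula (8) gives

$$\mathcal J(f\circ\Phi)-\mathcal J(f)\le\frac{\rho^2}2\sum_jx_j^2\lambda_j+(C\rho-c)\Theta+o(\rho^2)<0.$$

This contradiction proves (12).

**Counting.** Suppose $\mathcal C$ uses at most $n$ labels. The $n$ vectors $d_j$ have zero sum and are supported on those labels, so they are linearly dependent. This contradicts (12) and proves the first part.

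For the second part, let $\mathcal C$ contain all active components, and suppose it is nonempty. Form the bipartite graph that joins each inactive component to the labels it uses, and call its connected components *groups*. A vector lies in $Z_0$ exactly when it sums to zero over the labels of each group.

The labels of a group $\Gamma$ receive mass $n_\Gamma/N$ from $\mathcal C$, where

$$n_\Gamma=N\sum_{k\in\Gamma}\pi_k-\#\{\text{inactive components in }\Gamma\}.$$

The $n_\Gamma$ are nonnegative integers with sum $n$. So $\mathcal C$ uses labels from at most $n$ groups. Since each $d_j$ has zero sum, the condition $\sum_jx_jd_j\in Z_0$ consists of at most $n-1$ linear equations. It has a nonzero solution, contradicting (12). ∎

### B.4 Proofs of Corollaries 3.1 and 3.2

For Corollary 3.1, Theorem 3.1 makes $f$ constant on each target class. By Birkhoff's theorem, some permutation $\varsigma$ gives an optimal plan, so $\mathcal J(f)=\mathcal J^\varsigma(f)$. That plan is feasible for every model. Hence $\mathcal J^\varsigma(g)\ge\mathcal J(g)\ge\mathcal J^\varsigma(f)$ for all $g$ near $f$.

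For Corollary 3.2, the listed models have value zero, so they are minima. Conversely, let $f$ be a local minimum, and replace it on the source by $(1-t)f+te_y$. The source risk falls by $t\epsilon_p(f)$, and the Wasserstein term rises by at most that amount. The source penalty is multiplied by $(1-t)^2$. It must therefore be zero, so $f$ equals a constant $z_k$ on source class $k$.

Now apply Theorem 3.1 with anchors $z_k$ and $\alpha=1$, noting that its variations fix the source. It shows that $f$ equals a constant $w_j$ on target class $j$. For some permutation $\varsigma$, the objective is then

$$\frac1K\sum_j\big(|z_{\varsigma(j)}-e_{\varsigma(j)}|+|w_j-z_{\varsigma(j)}|\big).$$

Moving both $z_{\varsigma(j)}$ and $w_j$ a fraction $t$ of the way to $e_{\varsigma(j)}$ multiplies the objective by at most $1-t$. So it is zero. ∎

### B.5 Proof of Theorem 4.1

Constants $c,C>0$ depend only on $K$ and $\tau$. Write $m=q_{\rm y}$, $q=e^{-U}$ and $\omega=B^2\epsilon^\star$. By (9), we may assume $m_j\ge1/(2K)$.

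Let $r_j=m_jq_j/q$ be the posterior. Differentiation gives

$$\nabla r_j=r_j\sum_ir_i(\nabla U_i-\nabla U_j),\qquad\nabla^2U=\sum_ir_i\nabla^2U_i-\operatorname{Cov}_{i\sim r}(\nabla U_i).$$

Also $\mathbb E|r-e_y|^2=\int(1-|r|^2)dq$. Therefore, for every $j$,

$$\mathbb E|r-e_y|^2\le2\epsilon^\star,\qquad\int|\nabla r|^2dq\le2\omega,\qquad\nabla^2U\succeq\big(1-B^2(1-r_j)\big)I.\tag{13}$$

Take a smooth function of $r_j$ that rises from $0$ to $1$ between $1-\frac1{2B^2}$ and $1-\frac1{4B^2}$. Multiply it by a sufficiently wide compactly supported cutoff, and call the result $\eta_j$. The supports of the $\eta_j$ lie in the disjoint sets $\{r_j\ge7/8\}$, and $\nabla^2U\succeq I/2$ on them. By (13) and Markov's inequality,

$$\int(1-\eta_j)\,dq_j\le C\omega,\qquad\int|\nabla\eta_j|^2dq\le CB^4\omega.\tag{14}$$

**Step 1: first-order conditions and choice of scale.** Let $s$ be an optimal plan for $f$. The convex functional

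$$g\mapsto\int\big(|g|^2-2\langle g,s\rangle+1+\tau|\nabla g|^2\big)dq$$

majorizes $\mathcal J$ and agrees with it at $f$. So $f$ minimizes it:

$$\int\big(\langle f,h\rangle+\tau\langle\nabla f,\nabla h\rangle\big)dq=\int\langle s,h\rangle\,dq\quad\text{for all }h\in H^1(q).\tag{15}$$

Equivalently, $f=Gs$, where $G=\int_0^\infty e^{-t}P_{\tau t}\,dt$ and $P_t$ is the semigroup of $q$. Thus $f$ takes values in $\triangle$, and $\mathcal D(f)\le1/\tau$.

Equation (15) determines $s$, so the optimal plan is unique and hence an extreme point of the set of plans. Since $q$ is atomless, $s$ takes values in $\{e_1,\dots,e_K\}$.

We have $f=P_1f+\tau^{-1}\int_0^1P_t(s-f)\,dt$. By (A1) and (13), $f$ and the slacks $u_k$ are $CB$-Lipschitz. Lemma 3.2 now applies to all pairs of labels. After subtracting a constant, $\theta\to0$ in every variation below.

Put $a_{jk}=\int s_k\,dq_j$ and $D_j=\int|\nabla f|^2dq_j$. Let $\sigma_0=\sigma_0(K,\tau)$ be sufficiently small, and consider the scales

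$$\min(\sigma_0,1/B)^{20^i},\qquad 0\le i\le K^2+K.$$

For one of these scales $\sigma$, none of the $K^2+K$ numbers $a_{jk},D_j$ lies in $(\sigma^{20},\sigma)$. Call such a number *large* if it is at least $\sigma$, and *small* otherwise. Taking $C_0$ large in (9) ensures

$$B\le1/\sigma,\qquad\omega+\iota\le\sigma^{20}.\tag{16}$$

Call class $j$ *active* if $D_j$ is large. The rows of $(a_{jk})$ sum to $1$, and its columns sum to $1+O(\sigma^{20})$.

**Step 2: lower bounds on $R_\theta$.** For all sufficiently small $\theta$ and all $j,k,l$, we claim

$$\int R_\theta\,dq_j\ge c\,B^{-1}a_{jk}a_{jl}(\theta_k-\theta_l)^2.\tag{17}$$

If $j$ is inactive and $a_{jk},a_{jl}$ are large, we also claim

$$\int_{\{\eta_j>0\}}R_\theta\,dq_j\ge c\,\sigma^{-3}(\theta_k-\theta_l)^2.\tag{18}$$

Let $\gamma=|\theta_k-\theta_l|/(2K)$, which we may assume positive. Sorting the coordinates of $\theta$ gives a set $I$ that contains exactly one of $k,l$, with $\theta_i\ge\theta_{i'}+2\gamma$ for all $i\in I$ and $i'\notin I$. For $\eta\equiv1$ or $\eta=\eta_j$, set

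$$E=\Big\{\sum_{i\in I}s_i=1\Big\},\qquad u=\min_{i\in I}u_i,\qquad T=\{u\le\gamma,\ \eta>0\}\setminus E.$$

Then $R_\theta\ge\gamma$ on $T$. Almost everywhere on $E$, both $u$ and $\nabla u$ vanish. So $F=\eta(1-u/\gamma)_+$ satisfies

$$\int|F-1_E|\,dq_j\le q_j(T)+\int(1-\eta)\,dq_j,\qquad\int|\nabla F|\,dq_j\le\frac{CB}\gamma q_j(T)+\int|\nabla\eta|\,dq_j.$$

Let $P^j_t$ be the semigroup of $q_j$, and put $\phi=P_t^j1_E-q_j(E)$. For $\gamma\le\sqrt t\le1$, (A2) and $L^1$-contractivity give

$$\begin{aligned}2\Big(\operatorname{Var}_{q_j}1_E-\int_E\phi\,dq_j\Big)&=\|1_E-P^j_t1_E\|_{L^1(q_j)}\\&\le\frac{CB\sqrt t}\gamma q_j(T)+2\int(1-\eta+|\nabla\eta|)\,dq_j.\end{aligned}\tag{19}$$

The variance is at least $a_{jk}a_{jl}$. Taking $\eta\equiv1$ and $t=1$, and using (A3), proves (17).

For (18), take $\eta=\eta_j$ and $t=\sigma^{12}$. Write $f_I=\sum_{i\in I}f_i$, and test (15) with $h=\phi\,r_j\sum_{i\in I}e_i$. This gives

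$$\int_E\phi\,dq_j=\int(f_I\phi+\tau\nabla f_I\cdot\nabla\phi)\,dq_j+\frac\tau{m_j}\int\phi\,\nabla f_I\cdot\nabla r_j\,dq.$$

Here $\phi$ has mean zero under $q_j$, $|\phi|\le1$, and $|\nabla\phi|\le t^{-1/2}$ by (A1). By (A3) and (13), the right side is at most $C(\sqrt{D_j/t}+\sqrt\omega)\le C\sigma^4$.

The last term of (19) is at most $C\sigma^8$ by (14), while the variance is at least $\sigma^2$. Hence

$$q_j(T)\ge\frac{c\sigma^2\gamma}{B\sigma^6}\ge c\sigma^{-3}\gamma,$$

which proves (18).

**Step 3: no class is active.** Suppose the set $\mathcal C$ of active classes has size $n\ge1$. For $j\in\mathcal C$, use (4) with the mixture potential $U$ and the cutoff $\eta_j$. Define $L_j$ and $\delta_j$ as in Appendix B.3. As there, $\nabla L_j(0)=0$. Lemma 3.1, the Lipschitz bound and (14) give

$$\Delta_vL_j(0)\le-\tau m_jD_j+CB^6\omega\le-c\sigma.\tag{20}$$

Let $b_{jk}\in\mathbb R^d$ be the $v$-gradient at $0$ of the $k$th coordinate of $\delta_j$. Then $\sum_kb_{jk}=0$. With $\zeta=\eta_j/r_j\le2$,

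$$b_{jk}=-\int s_k\nabla(\eta_jq)\,dx=m_j\int s_k(\zeta\nabla U_j-\nabla\zeta)\,dq_j.$$

For a unit vector $v$, integration by parts gives $\int(\partial_vU_j)^4dq_j\le3B^2$. Hölder's inequality, (13) and (14) therefore yield

$$|b_{jk}|^2\le Ca_{jk}\big(B\sqrt{a_{jk}}+B^4\omega\big).\tag{21}$$

Terms with $a_{jk}=0$ vanish and are omitted. Set $w_{jk}=B/a_{jk}$ for small entries and $w_{jk}=\sigma^3$ for large entries. For a constant $C_1$ fixed below, define

$$Q_j(v)=\tfrac12\partial_v^2L_j(0)+C_1\sum_kw_{jk}\langle b_{jk},v\rangle^2.$$

By (16), (20) and (21), $\operatorname{tr}Q_j\le-c\sigma+C\sigma^2<0$. Choose $v_j$ with $Q_j(v_j)<0$.

Join each inactive class to the labels at which its entry is large, and call the connected components groups. For a group $\Gamma$, let $n_\Gamma$ be its number of labels minus its number of classes. Then

$$\sum_{j\in\mathcal C,\,k\in\Gamma}a_{jk}=n_\Gamma+O(\sigma^{20}),\qquad\sum_\Gamma n_\Gamma=n.$$

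So each $n_\Gamma$ is nonnegative, and it is at least $1$ if $\Gamma$ receives a large entry from $\mathcal C$. At most $n$ groups do.

Let $k_j$ maximize $a_{jk}$, so that $a_{jk_j}\ge1/K$. For $x\in\mathbb R^{\mathcal C}$, put $\beta_{jk}=x_j\langle b_{jk},v_j\rangle$. The parameters $(0,\rho x_jv_j)$ give

$$\delta=\rho\sum_{j\in\mathcal C}\sum_k\beta_{jk}(e_k-e_{k_j})+O(\rho^2).$$

Let $\delta'$ be the part of the double sum that comes from large entries. It has zero sum and is supported on at most $n$ groups. We can therefore choose $x\ne0$ so that $\delta'$ sums to zero on every group.

Then $|\langle\theta,\delta'\rangle|\le C|\delta'|\Theta$, where $\Theta$ is the largest $|\theta_k-\theta_l|$ over the pairs covered by (18), or zero if there are none. For small $\rho$ we have $\Phi\sharp q\ge q/2$. Averaging the bounds (17) and (18) gives

$$\int R_\theta\circ\Phi\,dq\ge c\sigma^{-3}\Theta^2+c\sum_{j\in\mathcal C}\ \sum_{k:\,a_{jk}\text{ small}}\frac{(\theta_k-\theta_{k_j})^2}{w_{jk}}.$$

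Completing squares, and using $\theta\to0$ for the remainder of $\delta$, we obtain

$$-\langle\theta,\delta\rangle-\int R_\theta\circ\Phi\,dq\le C_1\rho^2\sum_{j,k}w_{jk}\beta_{jk}^2+o(\rho^2).$$

This fixes $C_1$ independently of $\sigma$. By (8),

$$\mathcal J(f\circ\Phi)-\mathcal J(f)\le\rho^2\sum_jx_j^2Q_j(v_j)+o(\rho^2)<0,$$

a contradiction.

**Step 4: the large entries form a permutation.** All classes are now inactive. Suppose the bipartite graph of large entries has a cycle, and let $(j_0,k_0)$ be one of its edges. Perturb $f$ by $h=\rho\,\chi(r_{j_0})e_{k_0}$, where $\chi$ is a fixed smooth function equal to $0$ below $1/4$ and to $1$ above $3/4$.

We have $c_k(f+h)=c_k(f)+2\langle f,h\rangle+|h|^2-2h_k$. Apply (11) with $\theta+2h(x)$ in place of $\theta$, and cancel the linear terms using (15). This gives

$$\mathcal J(f+h)-\mathcal J(f)=\int(|h|^2+\tau|\nabla h|^2)\,dq-\int R_{\theta+2h(x)}(x)\,dq.$$

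The first integral is at most $C\rho^2$.

The vector $\theta+2h$ equals $\theta+2\rho e_{k_0}$ on $\{\eta_{j_0}>0\}$, and it equals $\theta$ on $\{\eta_j>0\}$ for $j\ne j_0$. For each class on the cycle, take the difference of this vector between the two adjacent labels. With a consistent orientation, these differences sum to $\pm2\rho$. One of them is therefore at least $2\rho/K$ in absolute value.

By (18), the second integral is at least $c\sigma^{-3}\rho^2$. This contradicts local minimality.

So the graph is a forest, and it has no isolated vertices. The edge at a leaf has weight $1-O(\sigma^{20})$, so its other endpoint has no further large entry. The graph is therefore a perfect matching. Rename the labels so that it is the identity. Then

$$q_j(s\ne e_j)\le K\sigma^{20}\quad\text{for all }j.\tag{22}$$

**Step 5: the final bound.** Norms and inner products are now in $L^2(q)$ unless marked otherwise. Put $\xi=s-r$.

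With $\kappa=\max_k|m_k-\pi_k|/m_k\le C\iota$, the function $(1-\kappa)r+\pi-(1-\kappa)m$ is a plan. The optimal plan maximizes $\langle f,s\rangle$, so $\langle Gs,\xi\rangle\ge-C\iota$.

Since $\|s\|=1$, (13) gives $-\langle r,\xi\rangle\ge\frac12\|\xi\|^2-\epsilon^\star$. Also, $Gr$ minimizes $\|g-r\|^2+\tau\mathcal D(g)$, so $\|Gr-r\|^2\le2\tau\omega$. Combining these facts,

$$\langle G\xi,\xi\rangle\ge\tfrac12\|\xi\|^2-C\sqrt\omega\,\|\xi\|-\epsilon^\star-C\iota.\tag{23}$$

For an upper bound, let $G_j=\int_0^\infty e^{-t}P^j_{\tau t}\,dt$. We have

$$\langle G\xi,\xi\rangle=\sup_g\big\{2\langle\xi,g\rangle-\|g\|^2-\tau\mathcal D(g)\big\}\le\sum_jm_j\langle G_j\xi,\xi\rangle_{q_j},$$

because the supremum only grows if $g$ may depend on the class.

If $F$ is supported on a set of $q_j$-measure $a$, then (A3) and Hölder's inequality give

$$\langle P_t^jF,F\rangle_{q_j}\le a^{\tanh(t/2)}\|F\|_{q_j}^2.$$

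By (22), for $\sigma_0$ small enough, $F=s-e_j$ satisfies $\langle G_jF,F\rangle_{q_j}\le\frac1{32}\|F\|_{q_j}^2$. Write $\xi=(s-e_j)+(e_j-r)$ and use $0\preceq G_j\preceq I$. Then

$$\langle G\xi,\xi\rangle\le\tfrac1{16}\mathbb E|s-e_y|^2+4\epsilon^\star\le\tfrac18\|\xi\|^2+5\epsilon^\star.$$

Comparison with (23) gives $\|\xi\|^2\le C(\omega+\iota)$. Finally,

$$\|f-r\|\le\|G\xi\|+\|Gr-r\|\le C\sqrt{\omega+\iota},$$

and (13) gives (10). ∎

## C Additional Remarks

**Weight decay.** In case (N), the gradient penalty can be replaced by first-layer weight decay $\tau|A|^2$ under an orthogonality condition. Let $q_j=\mathcal N(\mu_j,\Sigma_j)$, and let $\Pi_j$ project onto the range of $\Sigma_j$. Suppose the means, these ranges and the span of the source are mutually orthogonal, and that $\|\Sigma_j\|_{\rm op}<|\mu_j|^2$.

The variation in Appendix B.3 is realized by

$$A\mapsto A\Big(I+\sum_j\big(v_j\mu_j^\top/|\mu_j|^2-t_j\Sigma_j^+\big)\Big).$$

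The change in $|A|^2$ is a sum over $j$. Applying $\partial_t+\Delta_v$ to its $j$th term gives

$$2\operatorname{tr}\big[A\big(\Pi_j/|\mu_j|^2-\Sigma_j^+\big)A^\top\big].$$

This is negative on an active component, because $A\Pi_j\ne0$ there. The proof used no other property of the penalty, so Theorem 3.1 and Corollary 3.1 hold for this objective as well.
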